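# Dowker Duality with Multiplicities: Rows and Columns Share Their Topology up to Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

Dowker's theorem gives the rows and the columns of a binary matrix the same homotopy type, but it lets a single witness create a simplex. Asking for a fraction $t$ of all possible witnesses gives the total weight filtrations, for which duality is known to fail. We prove that the failure can always be repaired. From any matrix with entries in $[0,1]$ one can delete at most a fraction $\eta$ of the rows and of the columns so that the two filtrations become interleaved up to degree $k$, with shift $t\mapsto c_k\,\eta\,t^{k+2}/\log^2(2/t)$. The shift does not depend on the size of the matrix, and for small $t$ and $\eta$ it is optimal up to the constant and the logarithm.

We then treat matrices that are coherent in the sense of Gaukstad et al., with $\chi^2$ divergence in place of squared Euclidean distance. At any fixed level of coherence, the Vietoris–Rips filtrations of the unit rows and unit columns are interleaved in degrees $0$ and $1$, with a shift polynomial in cosine similarity. This needs no deletion and no Lipschitz assumption, and it fails in degree $2$. Coherence on average gives duality up to any fixed degree for normalized total weights, after deleting a small amount of mass.

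## 1 Introduction

A matrix of activations can be read in two ways. Its rows are samples described by features, and its columns are features described by samples. Topological analyses of neural data use both readings, so one wants to know when they give the same answer.

For binary matrices, Dowker (1952) gives an exact answer. Declare a set of rows to be a simplex if some column, called a witness, is active on all of them, and do the same for columns. The two complexes are homotopy equivalent. They are also fragile, since one extra column of ones makes both contractible. The natural remedy is to count witnesses (Robinson, 2022), and this destroys the duality.

Gaukstad et al. (2026) close their paper by asking which conditions on a matrix recover duality in such relaxed settings. They propose *coherence*: each feature attends to a cluster of similar samples, and conversely. They prove that an $\epsilon$-coherent matrix has $\epsilon^{1/2}$-interleaved row and column Vietoris–Rips filtrations, provided that its barycentric maps are $1$-Lipschitz.

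We answer the question for witness counts. If a few outliers may be discarded, no condition is needed. A condition does become necessary once each row and column is normalized separately, and there a $\chi^2$ form of coherence suffices.

### 1.1 Contributions

1. **Duality for every matrix.** For entries in $[0,1]$, deleting at most a fraction $\eta$ of the rows and columns makes the total weight filtrations interleaved up to any given degree $k$, with a shift independent of the matrix (Theorem 3.3). Deletion is necessary and the exponent $k+2$ is optimal (Proposition 3.4).
2. **Vietoris–Rips duality without a Lipschitz assumption.** For $\chi^2$-coherent matrices, the unit rows and unit columns are interleaved in degrees $0$ and $1$, with a shift depending only on the coherence bound (Theorem 4.2).
3. **Higher degrees from an average bound.** If $\chi^2$-coherence holds only in the mean, the normalized total weight filtrations are interleaved up to any given degree after a small deletion (Theorem 4.3).

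### 1.2 Related Work

**Dowker duality.** Björner (1995) proves the homotopy equivalence by covering the column complex with one simplex per row. Chowdhury and Mémoli (2018) make it functorial, which handles thresholds on the entries of a matrix. Thresholds on the number of witnesses are different, because the pieces of Björner's cover are no longer contractible.

**Total weights.** Vaupel and Dunn (2023) and Hellmer and Spaliński (2024) note that the row and column total weight filtrations differ in general. Both papers identify the row filtration with a different filtration built on the column side. To our knowledge, no size-independent comparison of the two total weight filtrations was known.

**Flag complexes.** Huber and Schnider (2025) show that the flag completions of the two Dowker complexes of a relation agree in degrees $0$ and $1$, and need not agree in higher degrees. Our treatment of empty triangles follows their idea. Their edges need only one witness, whereas ours need a given cosine similarity.

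**Combinatorial tools.** Counting tuples with few common neighbours, and the hierarchy of safe sets in Lemma A.5, come from dependent random choice (Fox and Sudakov, 2011). Lemma A.4 is a variant of Barmak's (2021) theorem that complexes with enough cone points are highly connected.

## 2 Background

Simplicial complexes are finite and contain the empty set. We write $L^{(k)}$ for the $k$-skeleton of $L$, and $\operatorname{Fl}L$ for the largest complex with the same $1$-skeleton. Non-negative vectors are treated as measures, and $P^r$ is the $r$-fold product of $P$. A tuple used as a simplex stands for its underlying set.

**Definition 2.1.** A *weight pair* on finite sets $I$ (rows) and $J$ (columns) consists of measures $P_i$ on $J$, for $i\in I$, and $Q_j$ on $I$, for $j\in J$, each of mass at most $1$. For non-empty $\sigma\subseteq I$ and $\tau\subseteq J$, take pointwise minima and set
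$$P_\sigma=\min_{i\in\sigma}P_i,\qquad w(\sigma)=P_\sigma(J),\qquad Q_\tau=\min_{j\in\tau}Q_j,\qquad w(\tau)=Q_\tau(I).$$
The *total weight filtrations* are
$$R_t=\{\emptyset\}\cup\{\sigma: w(\sigma)\ge t\},\qquad C_t=\{\emptyset\}\cup\{\tau:w(\tau)\ge t\},\qquad 0<t\le1 .$$
They grow as $t$ decreases. To *restrict* the pair to $I'\times J'$ is to discard all other rows and columns, both as vertices and as witnesses, without rescaling.

**Example 2.2.** The *counting pair* of $M\in[0,1]^{m\times n}$ is $P_i(j)=M_{ij}/n$ and $Q_j(i)=M_{ij}/m$. For binary $M$, the weight $w(\sigma)$ is the fraction of columns that witness $\sigma$.

**Example 2.3.** Let $M$ be non-negative with no zero row or column. Put $\pi_{ij}=M_{ij}^2/\|M\|_F^2$, with marginals $\mu$ on $I$ and $\nu$ on $J$. The *normalized pair* is $P_i(j)=\pi_{ij}/\mu_i$ and $Q_j(i)=\pi_{ij}/\nu_j$. These are the squared $L^1$ weights of Gaukstad et al.

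A *$k$-map* between complexes is a continuous map of $k$-skeleta that extends to a map of $(k+1)$-skeleta. Two $k$-maps are *homotopic*, written $\simeq$, if they are homotopic as maps into the whole target. By cellular approximation, this relation respects composition. A *shift* is a non-decreasing function $f:(0,1]\to(0,1]$ with $f(t)\le t$.

**Definition 2.4.** Filtrations $R$ and $C$ are *$f$-interleaved up to degree $k$* if there are $k$-maps $F_t:R_t\to C_{f(t)}$ and $F^*_t:C_t\to R_{f(t)}$ such that:

1. for $t'\le t$, we have $F_{t'}\simeq F_t$ as $k$-maps $R_t\to C_{f(t')}$;
2. the composite $F^*_{f(t)}F_t$ is homotopic to the inclusion $R_t\to R_{f(f(t))}$;
3. both statements hold with rows and columns exchanged.

This gives an interleaving of persistent homology in all degrees at most $k$, with any coefficients. In particular, a class of $R_t$ that survives to $R_{f(s)}$, where $s\le f(t)$, gives a class of $C_{f(t)}$ that survives to $C_s$.

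## 3 Arbitrary Matrices

Throughout, we fix $k\ge0$ and put
$$d=k+2,\qquad \gamma=\frac1{4^{d+1}\,d^2\,d!}.$$
All three duality theorems follow from one criterion. To state it, let $(\hat R,\hat C)$ denote $(R,C)$. When $k=1$ we also allow $(\hat R,\hat C)=(\operatorname{Fl}R,\operatorname{Fl}C)$.

**Definition 3.1.** Let $f$ be a shift. We call $(\hat R,\hat C)$ *$f$-witnessed* if, for every $t$, with $s=f(t)$ and $u=f(s)$, the following conditions and their transposes hold.

**(A)** For every $i\in I$ and $1\le r\le d$,
$$P_i^r\{\tau\in J^r:\tau\notin \hat C_s\}<(\gamma t)^d .$$

**(B)** For every non-empty $\sigma\in R_t$ with $|\sigma|\le d$, and every $1\le r\le d-1$,
$$\sum_jP_\sigma(j)\,Q_j^r\{\rho\in I^r:\sigma\cup\rho\notin\hat R_u\}\le(\gamma s)^d .$$

Condition (A) says that random columns of one row usually form a simplex. Condition (B) says that a random round trip from $\sigma$ usually ends in the star of $\sigma$.

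**Theorem 3.2.** *If $(\hat R,\hat C)$ is $f$-witnessed, then $\hat R$ and $\hat C$ are $f$-interleaved up to degree $k$.*

*Proof sketch.* Sending each simplex to an independent random witness does not work, since there are too many simplices for a union bound. Instead we attach to each $\sigma$ a complex of columns that stay safe under further random choices. These complexes are $k$-connected and replace the contractible pieces in Björner's proof. A second family of complexes compares the round trip with the inclusion. Full proof in Appendix B.1.

**Theorem 3.3 (Dowker duality with multiplicities).** *Let $M\in[0,1]^{m\times n}$, $k\ge0$ and $0<\eta<1$. There are sets $I'$ of at least $(1-\eta)m$ rows and $J'$ of at least $(1-\eta)n$ columns such that the total weight filtrations of the counting pair, restricted to $I'\times J'$, are $f$-interleaved up to degree $k$, where*
$$f(t)=\frac{c_k\,\eta\,t^{k+2}}{\log_2^2(2/t)},\qquad c_k=\frac{(\gamma/2)^d}{2d}.$$

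*Proof sketch.* Condition (B) holds by double counting. We enforce (A) by repeatedly deleting any row that violates it. Each deletion is charged to column tuples with few remaining witnesses, and such a tuple can be charged only a few times. Full proof in Appendix B.3.

**Proposition 3.4 (Optimality).** *Let $0<\eta\le1/(10d)$. Suppose that the conclusion of Theorem 3.3 holds for all binary matrices with some shift $f$. Then*
$$f(t)\le5\eta\,(2dt)^{k+2}\qquad\text{for all } t<\frac{f(1/(4d))}{2d}.$$
*In particular, no shift works for all binary matrices without deletion.*

*Proof sketch.* We build a $k$-sphere that is filled at weight $1/(dN)$ among the rows, but only at weight about $\eta N^{-(k+2)}$ among the columns. No small deletion changes this. Full proof in Appendix B.4.

## 4 Coherent Matrices

The counting pair measures witnesses against the whole matrix, so it says little about very sparse codes. We therefore pass to the normalized pair. In this section $M$ is non-negative with no zero row or column. The barycenters of a row $i$ and a column $j$ are
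$$\phi_i=\sum_jP_i(j)\,Q_j,\qquad \psi_j=\sum_iQ_j(i)\,P_i .$$
For probability vectors we write $D(p\,\|\,q)=\sum_v p(v)^2/q(v)=1+\chi^2(p\,\|\,q)$. Terms of weight zero are omitted from all sums.

**Definition 4.1.** Let $K\ge 1$. The matrix $M$ is *$\chi^2$-coherent with constant $K$* if every row $i$ and column $j$ satisfy the *locality* bounds
$$\sum_{j'}P_i(j')\,D(Q_{j'}\|\phi_i)\le K,\qquad \sum_{i'}Q_j(i')\,D(P_{i'}\|\psi_j)\le K,$$
and the *covering* bounds
$$\sum_{j'}P_i(j')\,D(P_i\|\psi_{j'})\le K,\qquad \sum_{i'}Q_j(i')\,D(Q_j\|\phi_{i'})\le K .$$
It is *$\chi^2$-coherent in the mean* with constant $K$ if the two locality bounds hold after averaging over $i\sim\mu$ and $j\sim\nu$.

These are the four quantities of Gaukstad et al., computed for the weight vectors and with $D$ in place of squared distance. We do not ask that $K$ be close to $1$.

Let $\mathrm{VR}_t(\mathrm{rows})$ consist of the sets of rows whose pairwise cosine similarities are at least $t$. This is the Vietoris–Rips complex of the rows, scaled to unit length, at diameter $\sqrt{2-2t}$. Define $\mathrm{VR}_t(\mathrm{columns})$ in the same way.

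**Theorem 4.2.** *There is an absolute constant $c>0$ with the following property. If $M$ is $\chi^2$-coherent with constant $K$, then $\mathrm{VR}(\mathrm{rows})$ and $\mathrm{VR}(\mathrm{columns})$ are interleaved up to degree $1$ with shift $t\mapsto(c\,t^6/K)^9$.*

*Proof sketch.* For flag complexes, conditions (A) and (B) concern only pairs. Locality shows that typical co-active pairs overlap, and covering transfers this to every individual row and column. Full proof in Appendix B.5.

**Theorem 4.3.** *Let $k\ge0$ and $0<\eta<1$, and let $M$ be $\chi^2$-coherent in the mean with constant $K$. There are $I'$ and $J'$ with $\mu(I'),\nu(J')\ge1-\eta$ such that the total weight filtrations of the normalized pair, restricted to $I'\times J'$, are interleaved up to degree $k$ with shift*
$$f(t)=\big(c_k'\,\eta\,t^{k+2}/K\big)^{k+4},\qquad c_k'=\frac{(\gamma/2)^d}{8d^3}.$$

*Proof sketch.* We repeat the proof of Theorem 3.3, with the barycenters in the role of the uniform measures. Full proof in Appendix B.6.

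## 5 Algorithm

The deletions are made by the following procedure. Columns are pruned by a separate run on the transposed pair.

> **Algorithm 1: Prune**
>
> **Input:** a weight pair, a set $I_0\subseteq I$, and thresholds $s_1,s_2,\ldots\in(0,1]$.
>
> Set $I'\leftarrow I_0$.
>
> **While** there are $i\in I'$, $l\ge1$ and $1\le r\le d$ with
> $$P_i^r\{\tau\in J^r:Q_\tau(I')<s_l\}\ge(\gamma2^{-l})^d,$$
> remove $i$ from $I'$.
>
> **Return** $I'$.

A violation persists when other rows are removed, so the output does not depend on the order of removal.

**Proposition 5.1.** *Let $\mu$ be a measure on $I$ and $\Phi$ a function on $(0,1]$. Suppose that, for all $1\le r\le d$, all $s\in(0,1]$ and all families of sets $S_\tau\subseteq I$ with $Q_\tau(S_\tau)\le s$,*
$$\sum_{\tau\in J^r}\ \sum_{i\in S_\tau}\mu_i\,P_i^r(\tau)\le\Phi(s).\tag{1}$$
*Then*
$$\mu(I_0\setminus I')\le d\sum_{l\ge1}\frac{\Phi(s_l)}{(\gamma2^{-l})^{d}}.$$
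*Moreover, let $f$ be a shift with $f\le s_l$ on $(2^{-l},2^{1-l}]$ for all $l$. Then the total weight filtrations of the pair restricted to $I'\times J'$ satisfy (A), for every $J'\subseteq J$.*

The proof is in Appendix B.2.

## 6 Examples

**Local codes.** Suppose $M$ is binary with $L$ ones in each row. The locality sum of column $j$ is then $|\operatorname{supp}\psi_j|/L$: the number of columns that ever fire together with $j$, divided by $L$. Thus $K$ is a doubling constant.

For the cyclic $n\times n$ band matrix with $L$ consecutive ones per row, symmetry makes all four quantities equal, and $K=2$ works for every $L$ and $n$. Its $p$-fold tensor power, a code on the $p$-torus, admits $K=2^p$. Multiplying the entries by arbitrary factors bounded above and below changes $K$ by a bounded factor.

**Theorem 4.2 fails in degree 2.** Take the $4\times6$ vertex–edge incidence matrix of the complete graph on four vertices. Like every matrix in Section 4, it is $\chi^2$-coherent for some $K$. For all $t\le1/3$, the row complex is a simplex and the column complex is an octahedral $2$-sphere. Hence no shift interleaves them in degree $2$. This is the obstruction found by Huber and Schnider (2025).

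**Small Euclidean variance cannot replace $K$.** Index both rows and columns by the vertices $v$ and edges $e$ of the complete graph on $N$ vertices. Fix $0<\delta\le1/2$ and put
$$M_{ee}^2=1,\qquad M_{vv}^2=N-1,\qquad M_{ev}^2=\delta\ \text{ for }v\in e,$$
with all other entries zero. Every row and column has all but $2\delta$ of its weight on the diagonal. The Euclidean variances and coverings of the unit rows and columns are therefore $O(\delta)$.

The row complex is connected at cosine $\sqrt{\delta/2}$, while distinct columns have cosine at most $(N-1)^{-1/2}$. So no shift independent of $N$ interleaves the two filtrations, even in degree $0$.

## 7 Discussion

Counting witnesses breaks Dowker duality in two ways. Rare rows can create simplices that the columns barely register, and a $(k+1)$-simplex of weight $t$ can correspond to simplices of weight about $t^{k+2}$. Theorem 3.3 shows that, up to constants and a logarithm, nothing worse happens. We do not know whether the logarithm is needed.

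Our results have limitations. The constants are very small, so the theorems concern large matrices and long bars. Deletion may remove topology that is carried only by rare rows or columns. Finally, Theorem 4.2 does not contain the theorem of Gaukstad et al. It uses a different divergence, and it controls the logarithm of cosine similarity where theirs controls Euclidean distance. We have not tested $\chi^2$-coherence as a training objective.

## A Preliminaries

We write $\operatorname{sd}L$ for the barycentric subdivision of $L$. Its simplices are chains $\varphi$ of non-empty simplices of $L$, and $\min\varphi$ is the smallest member of the chain. A complex is $(-1)$-connected if it has a vertex.

A *carrier* assigns to each non-empty simplex $\kappa$ of a complex $Z$ a subcomplex $T(\kappa)$ of $L$, with $T(\kappa')\subseteq T(\kappa)$ when $\kappa'\subseteq\kappa$. A map is *carried* by $T$ if it sends each $|\kappa|$ into $|T(\kappa)|$. We use the standard carrier lemma (Björner, 1995, Lemma 10.1), combined with cellular approximation.

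**Lemma A.1.** *Let $\dim Z\le e$. If every $T(\kappa)$ is $(e-1)$-connected, then $T$ carries a cellular map. If every $T(\kappa)$ is $e$-connected, then any two maps carried by $T$ are homotopic.*

**Lemma A.2.** *Let $R$ and $C$ be $f$-interleaved up to degree $k$, and let $a$ be a shift. If $R_t\subseteq R'_t\subseteq R_{a(t)}$ and $C_t\subseteq C'_t\subseteq C_{a(t)}$ for all $t$, then the filtrations $R'$ and $C'$ are $(f\circ a)$-interleaved up to degree $k$.*

*Proof.* Use $F_{a(t)}$ and $F^*_{a(t)}$, composed with inclusions. The first condition of Definition 2.4 is inherited. For the second, put $s=f(a(t))$ and note that $F^*_{a(s)}F_{a(t)}\simeq F^*_sF_{a(t)}$ in $R_{f(a(s))}$. ∎

**Definition A.3.** Let $\omega$ be a measure on a finite set $V$, and let $e\ge1$. A complex $\Gamma$ with vertices in $V$ is *$(\omega,e,\varepsilon)$-extendable* if
$$\omega\{v\in V:\tau\cup\{v\}\notin\Gamma\}\le\varepsilon$$
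for every $\tau\in\Gamma$ with $|\tau|<e$, including $\tau=\emptyset$.

This property is preserved when $\omega$ or $e$ decreases. When complexes are intersected, their errors $\varepsilon$ add. The full simplex on $V_0\subseteq V$ is extendable with error $\omega(V\setminus V_0)$.

**Lemma A.4.** *If $\Gamma$ is $(\omega,e,\varepsilon)$-extendable and $e!\,\varepsilon<\omega(V)$, then $\Gamma$ is $(e-2)$-connected.*

*Proof.* Taking $\tau=\emptyset$ shows that $\Gamma$ has a vertex. Let $g:S\to\Gamma$ be simplicial, where $S$ is a triangulated sphere of dimension at most $e-2$. We extend $g$ over the cone on $S$. Send the apex to any vertex, and treat the other simplices $\kappa\notin S$ in order of increasing dimension.

Let $p=\dim\kappa\le e-1$. By induction, $g$ is simplicial on a subdivision of $\partial\kappa$ with at most $(p+1)!$ maximal simplices $\kappa'$, each having $p$ vertices. Each $\kappa'$ excludes a set of measure at most $\varepsilon$. So some $v$ satisfies $g(\kappa')\cup\{v\}\in\Gamma$ for all $\kappa'$. Subdivide $\kappa$ as a cone over its subdivided boundary, and send the new vertex to $v$. This cuts $\kappa$ into at most $(p+1)!$ maximal simplices, which continues the induction. ∎

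Now let $L$ be a complex with vertices in $V$, and let $\theta>0$. Call a set $\tau\subseteq V$ with $|\tau|\le e$ *safe* if
$$\omega^r\{z\in V^r:\tau\cup z\notin L\}<\theta^r\qquad\text{for }0\le r\le e-|\tau|.$$
For $r=0$ this means $\tau\in L$. Let $\Gamma_e(\omega,L,\theta)$ consist of the sets of size at most $e$ all of whose subsets are safe.

**Lemma A.5.** *If $\emptyset$ is safe, then $\Gamma_e(\omega,L,\theta)$ is an $(\omega,e,e2^e\theta)$-extendable subcomplex of $L$.*

*Proof.* It is a subcomplex of $L$ by construction. Let $\tau$ belong to it, with $|\tau|<e$, and suppose that $\tau\cup\{v\}$ does not. Then $v\notin\tau$, and there are $\tau'\subseteq\tau$ and $0\le r\le e-|\tau'|-1$ with
$$\omega^r\{z:\tau'\cup\{v\}\cup z\notin L\}\ge\theta^r .$$
Since $\tau'$ is safe, the integral of the left side over $v$ is less than $\theta^{r+1}$. For fixed $(\tau',r)$, such $v$ therefore have measure at most $\theta$. There are at most $e2^e$ pairs $(\tau',r)$. ∎

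## B Proofs

### B.1 Proof of Theorem 3.2

In both allowed cases, $\hat R_t$ and $R_t$ have the same $k$-skeleton, and so do $\hat C_t$ and $C_t$. Fix $t$, and put $s=f(t)$ and $u=f(s)$.

**Step 1: the carriers.** Let $\sigma\in R_t$ be non-empty with $|\sigma|\le d$. Its star
$$\operatorname{St}(\sigma)=\{\rho\subseteq I:\sigma\cup\rho\in\hat R_u\}$$
is a cone, and hence contractible. Let $J_t(\sigma)$ be the set of columns $j$ with
$$Q_j^r\{\rho:\rho\notin\operatorname{St}(\sigma)\}<(\gamma s)^{d-1}\qquad\text{for }1\le r\le d-1 .$$
By (B) and Markov's inequality, $P_\sigma(J\setminus J_t(\sigma))\le d\gamma s\le d\gamma t$. Define
$$G_t(\sigma)=\Big\{\tau\in\bigcap_{i\in\sigma}\Gamma_d(P_i,\hat C_s,\gamma t)\ :\ \tau\subseteq J_t(\sigma')\text{ for all }\emptyset\ne\sigma'\subseteq\sigma\Big\}.$$
This is a subcomplex of $\hat C_s$, and it shrinks as $\sigma$ grows.

By (A), Lemma A.5 applies to each complex in the intersection. Since $P_\sigma\le P_{\sigma'}$ for $\sigma'\subseteq\sigma$, the complex $G_t(\sigma)$ is $(P_\sigma,d,\varepsilon)$-extendable with
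$$\varepsilon= d\cdot d2^d\gamma t+2^d\cdot d\gamma t\le\frac t{8\,d!}.\tag{2}$$
As $P_\sigma(J)\ge t$, Lemma A.4 shows that $G_t(\sigma)$ is $k$-connected. Define $G_t^*(\tau)\subseteq\hat R_s$ symmetrically.

**Step 2: the maps.** The assignment $\varphi\mapsto G_t(\min\varphi)$ is a carrier on $\operatorname{sd}R_t^{(k+1)}$. By Lemma A.1 it carries a cellular map. Let $F_t$ be the restriction of this map to the $k$-skeleton of $R_t$. If $\hat R=R$, then $F_t$ is a $k$-map by construction.

In the flag case, where $k=1$, we must extend $F_t$ over each triangle $abc$ whose three edges lie in $R_t$. Choose successively vertices $y_{ab}\in G_t(ab)$, $y_{bc}\in G_t(bc)$ and $y_{ca}\in G_t(ca)$ such that
$$\{y_{ab},y_{bc}\}\in G_t(b),\qquad\{y_{bc},y_{ca}\}\in G_t(c),\qquad\{y_{ca},y_{ab}\}\in G_t(a).$$
This is possible by (2): the choice for an edge $\sigma$ must avoid at most three sets, each of $P_\sigma$-measure at most $t/48$.

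The map $F_t$ sends the midpoint of $ab$ into the connected complex $G_t(ab)\subseteq G_t(a)\cap G_t(b)$. Join its image to $y_{ab}$ by a path in $G_t(ab)$, and do the same for the other two edges. The arc through $b$ between two midpoints is mapped into $G_t(b)$, which is simply connected. Extended by the chosen paths, its image is therefore homotopic, with fixed ends, to the edge $y_{ab}y_{bc}$. The same holds at $a$ and $c$.

So $F_t$ on the boundary of $abc$ is homotopic to a loop in $\{y_{ab},y_{bc},y_{ca}\}$. This set is a simplex of $\operatorname{Fl}C_s$, and hence $F_t$ extends. Define $F_t^*$ symmetrically.

**Step 3: changing the threshold.** Let $t'\le t$ and let $\sigma$ be as in Step 1. By (2), the complex $G_t(\sigma)\cap G_{t'}(\sigma)$ is extendable for $P_\sigma$ with error $t/(4\,d!)$, so it is $k$-connected. These intersections carry a map on $\operatorname{sd}R_t^{(k)}$. By Lemma A.1 this map is homotopic to both $F_t$ and $F_{t'}$ in $\hat C_{f(t')}$.

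**Step 4: the round trip.** For $\sigma$ as in Step 1 and non-empty $\tau\in G_t(\sigma)\cap C_s$, put
$$H(\sigma,\tau)=G_s^*(\tau)\ \cap\bigcap_{\emptyset\ne\sigma'\subseteq\sigma,\ j\in\tau}\Gamma_{d-1}\big(Q_j,\operatorname{St}(\sigma'),\gamma s\big).$$
Lemma A.5 applies to each $\Gamma_{d-1}$ here, because $j\in J_t(\sigma')$. Thus $H(\sigma,\tau)$ is $(Q_\tau,d-1,\varepsilon')$-extendable with
$$\varepsilon'=\frac s{8\,d!}+d2^d\cdot d2^d\gamma s<\frac s{d!}.$$
Since $Q_\tau(I)\ge s$, it is $(k-1)$-connected. It shrinks as $\sigma$ or $\tau$ grows, and it lies in $G_s^*(\tau)\cap\operatorname{St}(\sigma)$.

Choose a subdivision $Z$ of $\operatorname{sd}R_t^{(k)}$ and a simplicial approximation $g:Z\to\operatorname{sd}C_s^{(k)}$ of $F_t$. For a non-empty simplex $\kappa$ of $Z$, let $\varphi(\kappa)$ be the smallest simplex of $\operatorname{sd}R_t^{(k)}$ containing it. Put
$$\sigma(\kappa)=\min\varphi(\kappa),\qquad\tau(\kappa)=\min g(\kappa).$$
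Both sets shrink as $\kappa$ grows. A simplicial approximation keeps each image point inside every subcomplex that contains it. Hence $g$ maps $\kappa$ into $G_t(\sigma(\kappa))$, and so $\tau(\kappa)\in G_t(\sigma(\kappa))$.

It follows that $\kappa\mapsto H(\sigma(\kappa),\tau(\kappa))$ is a carrier with $(k-1)$-connected values. It carries some map $h$. We apply Lemma A.1 twice.

- Both $h$ and $F_s^*g$ are carried by $\kappa\mapsto G_s^*(\tau(\kappa))$, whose values are $k$-connected.
- Both $h$ and the inclusion are carried by $\kappa\mapsto\operatorname{St}(\sigma(\kappa))$, whose values are contractible. For the inclusion, note that $\kappa$ lies in the largest member of $\varphi(\kappa)$, which contains $\sigma(\kappa)$.

Therefore $F_s^*F_t\simeq F_s^*g\simeq h$, and $h$ is homotopic to the inclusion into $\hat R_u$. The transposed statements follow by symmetry. ∎

### B.2 Proof of Proposition 5.1

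Fix $(l,r)$, and let $E$ be the set of rows removed with these parameters. Let $S_\tau$ consist of the rows of $E$ at whose removal $Q_\tau(I')<s_l$. Just before the first of these removals, all of $S_\tau$ was still in $I'$. Hence $Q_\tau(S_\tau)\le s_l$.

Multiplying the removal condition by $\mu_i$ and summing over $E$ gives
$$(\gamma2^{-l})^d\,\mu(E)\le\sum_\tau\sum_{i\in S_\tau}\mu_iP_i^r(\tau)\le\Phi(s_l).$$
Summing over $l$ and $r$ proves the first claim.

For the second, let $2^{-l}<t\le2^{1-l}$ and $i\in I'$. A tuple in $(J')^r$ that is not in the restricted complex $C_{f(t)}$ satisfies $Q_\tau(I')<s_l$. Since the algorithm has stopped, these tuples have $P_i^r$-measure less than $(\gamma2^{-l})^d<(\gamma t)^d$. ∎

### B.3 Proof of Theorem 3.3

We use twice that a product of numbers in $[0,1]$ is at most their minimum.

First, with $\mu_i=1/m$, we have $\mu_iP_i^r(\tau)\le n^{-r}Q_\tau(i)$. So (1) holds with $\Phi(s)=s$. Run Algorithm 1 with $I_0=I$ and
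$$s_l=\frac{\eta\,(\gamma2^{-l})^d}{2d\,l^2}.$$
It removes a fraction at most $\sum_l\eta/(2l^2)<\eta$ of the rows. Do the same for the columns. For $t\le2^{1-l}$ we have $t/2\le2^{-l}$ and $\log_2(2/t)\ge l$, so $f(t)\le s_l$. Proposition 5.1 gives (A) and its transpose.

Second, $P_\sigma(j)\,Q_j^r(\rho)\le m^{-r}P_{\sigma\cup\rho}(j)$. Sum this over $j\in J'$, and then over the $\rho\in(I')^r$ for which $\sigma\cup\rho$ has restricted weight less than $u$. The result is at most $u=f(s)\le(\gamma s)^d$. This is (B), and its transpose is symmetric. Theorem 3.2 completes the proof. ∎

### B.4 Proof of Proposition 3.4

Take $d$ classes of $N$ columns each. A *coarse row of type $a$* has ones exactly outside class $a$. A *fine row* has exactly one $1$ in each class.

Choose multiplicities so that fine rows make up a fraction between $4\eta$ and $5\eta$ of all rows, spread equally over the $N^d$ patterns. The $d$ coarse types share the rest equally, so each has frequency at least $1/(2d)$.

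Now delete at most a fraction $\eta$ of the rows and of the columns, and put $\alpha=1/(4d)$. Each coarse type keeps frequency at least $\alpha$. At most $N/10$ columns are deleted, so every class survives and at most a tenth of the fine patterns lose a column. Hence some fine row survives together with all its $d$ columns.

**The columns.** A set of columns that misses a class has weight at least $\alpha$. A set that meets every class has weight at most $5\eta N^{-d}$. So for $5\eta N^{-d}<s\le\alpha$, the complex $C_s$ consists exactly of the sets that miss a class. It is covered by $d$ simplices whose nerve is the boundary of a $(d-1)$-simplex. Therefore $C_s\simeq S^k$ throughout this range.

**The rows.** For $t>1/N$, the complex $R_t$ contains no fine row, and each of its simplices omits some coarse type $a$. Such a simplex is witnessed by all surviving columns of class $a$. Adding the intact fine row therefore leaves weight at least $t_N=1/(dN)$. So the inclusion $R_t\to R_{t_N}$ factors through a cone.

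**The bound.** Suppose that the two filtrations are $f$-interleaved up to degree $k$ and that $N>1/f(\alpha)$. On reduced homology in degree $k$, the inclusion $C_\alpha\to C_{f(t_N)}$ factors through $R_{f(\alpha)}\to R_{t_N}$, so it vanishes. This forces $f(t_N)\le5\eta N^{-d}$.

Given $t<f(\alpha)/(2d)$, take $N=\lfloor1/(dt)\rfloor$. Then $N\ge1/(2dt)>1/f(\alpha)$ and $t\le t_N$, which gives the stated bound. A shift that worked without deletion would satisfy this bound for every small $\eta$, and so could not be positive. ∎

### B.5 Proof of Theorem 4.2

The expression $\mu_i\phi_i(i')=\sum_j\nu_jQ_j(i)Q_j(i')$ is symmetric in $i$ and $i'$. Whenever $Q_j(i),Q_j(i')>0$, it follows that
$$\frac{P_i(j)}{P_{i'}(j)}=\frac{Q_j(i)}{\phi_{i'}(i)}\cdot\frac{\phi_i(i')}{Q_j(i')}.\tag{3}$$

We claim that, for every row $i$ and all $s,u\in(0,1]$,
$$P_i^2\{(j,j'):w(\{j,j'\})<s\}\le14K s^{1/2},\tag{4}$$
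$$\phi_i\{i':w(\{i,i'\})<u\}\le15K u^{1/9}.\tag{5}$$
By symmetry, the transposed bounds then hold as well.

**Proof of (4).** When $\psi_j(j')>0$, define a probability measure on rows by
$$p_{jj'}(z)=\frac{Q_j(z)P_z(j')}{\psi_j(j')} .$$
It is proportional to $\mu_zP_z(j)P_z(j')$, so $p_{jj'}=p_{j'j}$. Fix $a\ge1$. Call the ordered pair $(j,j')$ *tame* if the rows $z$ with $p_{jj'}(z)\le a^2Q_j(z)$ have $p_{jj'}$-mass at least $2/3$.

Locality of column $j$ says that $p_{jj'}(z)/Q_j(z)$ has mean at most $K$ when $j'\sim\psi_j$ and $z\sim p_{jj'}$. For a pair that is not tame, the conditional mean exceeds $a^2/3$. Thus
$$\psi_j\{j':(j,j')\text{ is not tame}\}\le3K/a^2 .$$

Now draw $j$ and $j'$ independently from $P_i$. By covering of row $i$,
$$P_i(j')\le a\,\psi_j(j')\quad\text{except with probability at most }K/a.\tag{6}$$
Hence $(j,j')$ fails to be tame with probability at most $K/a+a\cdot3K/a^2=4K/a$. The same holds for $(j',j)$.

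If both pairs are tame, then $p_{jj'}\le a^2\min(Q_j,Q_{j'})$ on a set of $p_{jj'}$-mass at least $1/3$. This gives $w(\{j,j'\})\ge1/(3a^2)$. Taking $a=(3s)^{-1/2}$ proves (4) for $s\le1/3$, and for larger $s$ the bound is trivial.

**Proof of (5).** Keep $j,j'\sim P_i$ and draw $i'\sim Q_{j'}$, so that $i'$ has law $\phi_i$. Define the non-increasing function
$$q(x)=Q_{j'}\{z:P_z(j')>x\}.$$

Given $j'$, draw $z\sim Q_{j'}$ independently of $i'$, and apply (3) to $P_z(j')/P_{i'}(j')$. The first factor has mean at most $K$, by covering of column $j'$. The second has mean at most $1$. So the ratio exceeds $a^6$ with probability at most $2K/a^3$. By Markov's inequality,
$$q\big(a^6P_{i'}(j')\big)<\frac1{3a^2}\quad\text{except with probability at most }6K/a.\tag{7}$$

On the other hand, the rows $z$ with $P_z(j')\le\psi_j(j')/3$ satisfy $p_{jj'}(z)\le Q_j(z)/3$, so their $p_{jj'}$-mass is at most $1/3$. If $(j',j)$ is tame, the remaining rows include a set of $p_{jj'}$-mass at least $1/3$ on which $p_{jj'}\le a^2Q_{j'}$. In that case
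$$q\big(\psi_j(j')/3\big)\ge\frac1{3a^2}.$$

Comparing this with (7) and using (6), we get $P_i(j')\le3a^7P_{i'}(j')$, except with probability at most $11K/a$. Locality of row $i$ gives $Q_{j'}(i')\le a\phi_i(i')$, except with probability at most $K/a$. When both inequalities hold,
$$P_i(j')\,Q_{j'}(i')\le3a^8\,\phi_i(i')\,P_{\{i,i'\}}(j').$$
Sum over $j'$, and over the $i'$ with $w(\{i,i'\})<u$. This bounds the left side of (5) by $12K/a+3a^8u$. Taking $a=u^{-1/9}$ proves (5).

**Conclusion.** Take $k=1$, $d=3$, the flag filtrations, and
$$f(t)=\left(\frac{(\gamma t)^3}{104K}\right)^9 .$$
All vertices have weight $1$, so only edges can be missing.

In (A) there are at most three pairs. By (4), the left side is at most $42Ks^{1/2}<(\gamma t)^3$.

In (B) there are at most six pairs between $\sigma$ and $\rho$. Each is controlled by (5), since $\sum_jP_\sigma(j)Q_j\le\phi_i$ for $i\in\sigma$. There is at most one pair inside $\rho$, and it is controlled by the transpose of (4). The left side of (B) is therefore at most $104Ku^{1/9}=(\gamma s)^3$.

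By Theorem 3.2, $\operatorname{Fl}R$ and $\operatorname{Fl}C$ are $f$-interleaved up to degree $1$.

Finally, the cosine similarity of rows $i$ and $i'$ is $\sum_j\sqrt{P_i(j)P_{i'}(j)}$. It is at least $w(\{i,i'\})$. By Cauchy–Schwarz, applied to the pointwise minimum and maximum of $P_i$ and $P_{i'}$, it is at most $\sqrt{2w(\{i,i'\})}$. Thus
$$\operatorname{Fl}R_t\subseteq\mathrm{VR}_t(\mathrm{rows})\subseteq\operatorname{Fl}R_{t^2/2},$$
and likewise for columns. Lemma A.2 gives the shift $f(t^2/2)=(c\,t^6/K)^9$. ∎

### B.6 Proof of Theorem 4.3

**The bound (1).** Draw $i\sim\mu$ and $\tau=(j_1,\dots,j_r)\sim P_i^r$, and let $\lambda\ge1$. For $a\ne b$, the ratio $P_i(j_b)/\psi_{j_a}(j_b)$ has mean at most $K$. So all these ratios are at most $\lambda$, except with probability at most $d^2K/\lambda$.

For a non-exceptional $(i,\tau)$, choose an index $a$ minimizing $Q_{j_a}(i)$. Then $\mu_iP_i(j_a)=\nu_{j_a}Q_\tau(i)$, and hence
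$$\mu_iP_i^r(\tau)\le\lambda^{r-1}Q_\tau(i)\sum_{a=1}^r\nu_{j_a}\prod_{b\ne a}\psi_{j_a}(j_b).$$
Summing over $i\in S_\tau$ and then over $\tau$ gives at most $r\lambda^{r-1}s$. With $\lambda=s^{-1/d}$ we obtain (1) with $\Phi(s)=2d^2Ks^{1/d}$.

**The deletion.** Draw $i\sim\mu$, then $j\sim P_i$, then $i'\sim Q_j$. The law of this triple is symmetric in $i$ and $i'$. Put
$$\Lambda(i,j,i')=\frac{Q_j(i')}{\phi_i(i')}+\frac{Q_j(i)}{\phi_{i'}(i)}+\frac{\phi_i(i')}{Q_j(i')}.$$
The three terms have means at most $K$, $K$ and $1$. Let $I_0$ be the set of rows with $\mathbb E[\Lambda\mid i]\le6K/\eta$. Then $\mu(I\setminus I_0)\le\eta/2$.

Run Algorithm 1 from $I_0$ with
$$s_l=\left(\frac{\eta\,(\gamma2^{-l})^d}{8d^3K\,l^2}\right)^{d}.$$
By Proposition 5.1 it removes further mass at most $\sum_l\eta/(4l^2)<\eta/2$. Treat the columns in the same way.

**Condition (A).** Write $f(t)=\beta(t)^{d+2}$, where $\beta(t)=\eta(\gamma t/2)^d/(8d^3K)$. For $t\le2^{1-l}$ we have
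$$\beta(t)^d\le l^{2d}s_l\qquad\text{and}\qquad\beta(t)^2\le2^{-2ld}\le l^{-2d}.$$
So $f(t)\le s_l$, and Proposition 5.1 gives (A).

**Condition (B).** Fix $i\in\sigma\subseteq I'$ and $\lambda\ge1$. Since $P_\sigma\le P_i$ and $i\in I_0$, the terms $(j,\rho)$ with $\Lambda(i,j,\rho_a)>\lambda$ for some $a$ contribute at most $6rK/(\eta\lambda)$.

In every other non-zero term we have $Q_j(\rho_a)\le\lambda\phi_i(\rho_a)$ for all $a$. By (3) we also have $P_i(j)\le\lambda^2P_{\rho_a}(j)$. Hence
$$P_\sigma(j)\,Q_j^r(\rho)\le\lambda^{r+2}\,\phi_i^r(\rho)\,P_{\sigma\cup\rho}(j).$$
Sum over $j\in J'$, and over the $\rho$ for which $\sigma\cup\rho$ has restricted weight less than $u$. The result is at most $\lambda^{r+2}u$.

Take $\lambda=u^{-1/(d+2)}=1/\beta(s)$. Since $r\le d-1$, the two contributions total at most $(6dK/\eta)\,\beta(s)\le(\gamma s)^d$. This is (B).

The transposed conditions are symmetric, and Theorem 3.2 completes the proof. ∎
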